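# LEARNING LINEAR TRANSFORMATIONS FROM RANDOM TRIANGLES

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Frieze, Jerrum and Kannan that an unknown nonsingular matrix $A$ and vector $b$ can be learned in polynomial time from samples of $y=Ax+b$. As in their theorem, the coordinates of $x$ need only be weakly 4-way independent, with finite eighth moments and with fourth moments different from 3. In particular, parallelepipeds can be learned from uniform samples.

Three samples form a triangle. Exchanging one hidden coordinate between two vertices negates that coordinate of the side joining them and does not move the median to that side. So, for independent coordinates, the second moment matrix of the side is diagonal in the hidden basis, even after weighting by any function of the median. We choose a random quadratic weight and diagonalize.

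The sampling error in the resulting eigenvector equation is exactly a linear function of a single average with mean zero. The whole proof consists of two short lemmas, Markov's inequality and the bound on the normal density. At fixed confidence it gives a sample size of order $n^8\varepsilon^{-2}$, where the original has $n^{10}\varepsilon^{-4}$. A weight of higher degree handles independent non-normal coordinates whose fourth moment is 3.

## 1. Introduction

Recovering $A$ from samples of $Ax+b$, where $x$ has independent coordinates, is now called independent component analysis. Frieze, Jerrum and Kannan [5] gave the first polynomial time guarantee. They center the samples, whiten them (that is, normalize the covariance matrix), and find one column at a time by a second order local search on the sphere. Their extended abstract has eleven lemmas and postpones several of the proofs. Nguyen and Regev [12] analyzed gradient descent for parallelepipeds. Arora, Ge, Moitra and Sachdeva [2] showed how to control the error that accumulates from one column to the next.

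The shortest earlier arguments that we know are spectral and go back to Cardoso [3]. One contracts the fourth cumulant tensor with random vectors and diagonalizes; see Anandkumar et al. [1] and Hsu and Kakade [9, Theorem 4]. With exact moments, which is the setting of that theorem, this takes a few lines. Most of the work lies in passing to samples. One must carry the errors of centering and whitening into the cumulant, which is itself a nonlinear function of several estimated moments, then separate the eigenvalues and apply an eigenvector perturbation theorem.

Huang, György and Szepesvári [10] give a finite sample analysis for algorithms of this type. Goyal, Vempala and Xiao [7] replace the cumulant by Yeredor's Hessian of the log characteristic function [17], and omit the error analysis for centering and whitening. Vempala and Xiao [16] obtain a nearly linear sample size for bounded independent coordinates, using a recursion, Wedin's theorem and a matrix concentration bound.

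Our algorithm is also spectral, but it diagonalizes a different matrix, chosen so that most of this error analysis does not arise.

- There is no centering error, because sides and medians of triangles do not depend on $b$.
- There is no cumulant to estimate, because our matrix is a plain weighted average whose expectation is diagonal by symmetry (Lemma 2).
- There is no whitening error to carry into the fourth moments, because identity (5) below holds exactly for the empirical covariance matrix.

What remains is short enough to prove in full, without quoting a perturbation or concentration theorem.

Several ingredients are borrowed. Diagonalizing two affinely equivariant scatter matrices, and forming them from differences of samples, are ideas of Oja, Sirkiä and Eriksson [14]; see also [13]. Their weights depend on the differences, whereas ours depend on the midpoints. An exponential weight in our construction would give a scalar multiple of Yeredor's matrix. That dependence between sums and squared differences detects non-normality is classical [11, 15], as is expressing cumulants through independent copies [6]. Separating eigenvalues by a random linear combination is standard (see [8]), and the first half of the proof of Lemma 1 is the usual argument for the Davis–Kahan bound [4] in Frobenius norm. Our contribution is the weighting by the median and the error analysis that it permits.

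Section 2 contains the linear algebra. Section 3 gives the symmetry, the algorithm and the main theorem, and Section 4 proves the theorem. The Appendix proves consequences and an extension, none of which is used in the main proof.

## 2. Using Two Second Moment Matrices

Throughout, $n\ge2$. We write $|v|$ for the Euclidean norm of a vector, and $\|X\|$ and $\langle X,Y\rangle$ for the Frobenius norm and inner product of matrices.

A positive definite matrix $S$ and a symmetric matrix $M$ can be diagonalized together. Write $S=BB^T$ and $B^{-1}MB^{-T}=U\Lambda U^T$, with $U$ orthogonal and $\Lambda$ diagonal. Then $\hat A=BU$ satisfies

$$\hat A\hat A^T=S,\qquad \hat A\Lambda\hat A^T=M. \tag{1}$$

We will apply the following lemma to $W=A^{-1}\hat A$.

**Lemma 1** *Let $\Sigma=WW^T$ and $K=W\Lambda W^T$, where $W$ is $n\times n$ and $\Lambda=\mathrm{diag}(\lambda_j)$. Let $D=\mathrm{diag}(d_i)$, where $|d_i-d_j|\ge\gamma>0$ for $i\ne j$. If $\theta\le1/10$ and*

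$$\|\Sigma-I\|\le\theta,\qquad \|K-D\Sigma\|\le\theta\gamma,$$

*then $\|W-P\|\le6\theta$ for some signed permutation matrix $P$.*

**Proof** The singular values of $W$ exceed $0.8$, and $K-D\Sigma=(W\Lambda-DW)W^T$. Hence

$$\sum_{i,j}W_{ij}^2(\lambda_j-d_i)^2=\|W\Lambda-DW\|^2\le(\theta\gamma/0.8)^2.$$

Let $d_{\pi(j)}$ be a $d_i$ nearest to $\lambda_j$. All the others are at distance at least $\gamma/2$ from $\lambda_j$. So the matrix $F$ obtained from $W$ by setting the entries $(\pi(j),j)$ to zero has $\|F\|\le2.5\,\theta$.

Let $P$ have $\pm1$ in these positions, with signs matching those of $W$, and zeros elsewhere. The $j$th columns satisfy

$$|W_j-P_j|\le|F_j|+\big||W_{\pi(j)j}|-1\big|\le2|F_j|+\big||W_j|^2-1\big|.$$

Thus $\|W-P\|\le2\|F\|+\|W^TW-I\|\le6\theta$, since $W^TW$ and $\Sigma$ have the same eigenvalues. As $6\theta<0.8$, the matrix $P$ is nonsingular, so $\pi$ is a permutation. □

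## 3. Main Results

We observe independent samples of $y=Ax+b$, where $A$ is a nonsingular $n\times n$ matrix. Put

$$\mu_r=\max_iE|x_i|^r,\qquad \Delta_i=E(x_i^4)-3.$$

**Assumption 1** $E(x)=0$ and $E(xx^T)=I$.

**Assumption 2** Every monomial of degree 4 in the $x_i$ has the expectation it would have if the $x_i$ were independent.

**Assumption 3** $\mu_8<\infty$, and $|\Delta_i|\ge\Delta>0$ for every $i$, with at most one exception.

These are the hypotheses of [5], except that the analysis there allows no exception in Assumption 3. Nothing is assumed about mixed third moments or about the condition number of $A$.

Let $x,x',x''$ be independent copies of $x$. The (scaled) side and the median of this triangle are

$$\xi=\frac{x-x'}{\sqrt2},\qquad \eta=\frac{x+x'}2-x''.$$

Note that $E(\xi\xi^T)=I$.

**Lemma 2** *Put $\Phi=\eta\eta^T$ and $m_i=\frac32I+\frac14\Delta_ie_ie_i^T$. Under Assumptions 1 and 2,*

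$$E\big[\xi_i\xi_j(\Phi-m_i)\big]=0\qquad\text{for all } i,j. \tag{2}$$

**Proof** Suppose first that the coordinates of $x$ are independent. Exchanging $x_i$ with $x_i'$ preserves the joint distribution. It negates $\xi_i$ and fixes $\eta$ and every other $\xi_j$. This proves (2) for $i\neq j$.

For $i=j$ we need $E(\xi_i^2\Phi)=m_i$. The pairs $(\xi_k,\eta_k)$ are independent for different $k$, with $E(\eta_k)=0$ and $E(\eta_k^2)=3/2$. This gives every entry but the $(i,i)$ entry, which is

$$E(\xi_i^2\eta_i^2)=\tfrac18E\big[(x_i^2-x_i'^2)^2\big]+1=\tfrac32+\tfrac14\Delta_i.$$

In general, expand $E(\xi_i\xi_j\eta_k\eta_l)$ into products of moments of $x$, $x'$ and $x''$ whose degrees add up to 4. A product with a factor of degree 1 vanishes. The other products involve only moments of degree 2 and 4, and by assumption these are the same as in the independent case. □

**The algorithm**

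We write $\hat E$ for the average over the $N$ triangles drawn in Step 0.

TRIANGLE

**Step 0** Draw $N$ triples of samples $(y,y',y'')$. For each, put $p=(y-y')/\sqrt2$ and $q=(y+y')/2-y''$.

**Step 1** Compute $S=\hat E(pp^T)$ and factor it as $BB^T$. (Give up if $S$ is singular.)

**Step 2** Draw one $n\times n$ matrix $G$ of independent standard normals. Give each triangle the weight $w=(B^{-1}q)^TG(B^{-1}q)$, and compute $M=\hat E(w\,pp^T)$.

**Step 3** Output the matrix $\hat A$ of (1), and $\hat b=\hat E(y)$.

This takes $O(Nn^2)$ arithmetic operations and two symmetric eigendecompositions. As in [5], we use real arithmetic and regard symmetric eigenproblems as standard linear algebra.

**Theorem 1** *Suppose that Assumptions 1–3 hold, that $0<\varepsilon,\delta\le1$, and that*

$$N\ge\frac{10^7\,n^8\mu_8}{\Delta^2\varepsilon^2\delta^3}.$$

*Then with probability at least $1-\delta$ there is a signed permutation matrix $P$ such that the output of* TRIANGLE *satisfies*

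$$\|A^{-1}\hat A-P\|\le\varepsilon,\qquad |A^{-1}(\hat b-b)|\le\varepsilon. \tag{3}$$

**Remark 1:** By (3), all the columns of $A$ are found, up to order and sign, with total error at most $\varepsilon$ times the operator norm of $A$. For comparison, the sample size in [5] is $2\times10^5\,n^{10}\mu_8\Delta^{-2}\varepsilon^{-4}$.

**Remark 2:** The distribution of $y$ does not determine the order or the signs of the columns. If a sign is fixed by the convention $E(x_i^3)>0$, it can be found from third moments, as suggested in [5]. Repetition replaces the factor $\delta^{-3}$ by $O(\log(2/\delta))$. The Appendix gives both routine arguments.

**Corollary 1** *Given uniform samples from a parallelepiped $\Pi\subset\mathbf R^n$, we can find in time polynomial in $n$, $1/\alpha$ and $1/\delta$ a parallelepiped $\hat\Pi$ such that $\mathrm{vol}(\Pi\,\triangle\,\hat\Pi)\le\alpha\,\mathrm{vol}(\Pi)$ with probability at least $1-\delta$.*

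**Proof** See Appendix.

**Exceptional variables**

An index with $\Delta_i=0$ is called exceptional in [5], where the treatment of such indices is postponed. Theorem 1 allows one of them. It cannot allow two, because a pair of independent standard normals can be rotated without changing its distribution.

If the coordinates are independent and differ from the normal in some other cumulant, it is enough to change the degree of the weight. A result of this kind was first proved in [7], by Fourier methods.

**Theorem 2** *Fix $k\ge3$. Suppose that the $x_i$ are independent, that Assumption 1 holds, and that $\mu_{2k}<\infty$. Suppose that every $x_i$, with at most one exception, has a cumulant of some order $r\in\{3,\dots,k\}$ with absolute value at least $\Delta>0$. In Step 2, let $G$ be a tensor of independent standard normals and use the weight*

$$w=\big\langle G,\,(1,B^{-1}q)^{\otimes(k-2)}\big\rangle.$$

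*Then the conclusion of Theorem 1 holds for $N\ge c_k\,n^{k+4}\mu_{2k}^2\Delta^{-2}\varepsilon^{-2}\delta^{-3}$, where $c_k$ depends only on $k$.*

**Proof** See Appendix.

## 4. Proof of Correctness of the Algorithm

We prove Theorem 1 by checking the hypotheses of Lemma 1 with

$$\theta=\varepsilon/10,\qquad \gamma=\delta\Delta/(8n^2).$$

**An exact identity.** Put $W=A^{-1}\hat A$ and $R=B^{-1}A$. Since $p=A\xi$ and $q=A\eta$, the weight of a triangle is $L(\Phi)$, where $L$ is the linear functional

$$L(X)=\langle G,RXR^T\rangle.$$

So (1) becomes

$$WW^T=\Sigma:=\hat E(\xi\xi^T),\qquad W\Lambda W^T=K:=\hat E\big(L(\Phi)\,\xi\xi^T\big). \tag{4}$$

Take $d_i=L(m_i)$. By linearity,

$$(K-D\Sigma)_{ij}=L(T_{ij}),\qquad\text{where } T_{ij}=\hat E\big[\xi_i\xi_j(\Phi-m_i)\big]. \tag{5}$$

The matrix $T_{ij}$ involves neither $B$ nor $G$. By Lemma 2 it is an average of $N$ independent terms of mean zero.

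**The randomness of the sample.** The $L^r$ norms of $\xi_i$ and $\eta_i$ are at most $\sqrt2\mu_r^{1/r}$ and $2\mu_r^{1/r}$ respectively. The entries of $m_i$ lie in $[0,\frac32\mu_4]$, and Hölder's inequality gives $\mu_4^3\le\mu_2^2\mu_8=\mu_8$. So each entry of $\xi_i\xi_j(\Phi-m_i)$ has $L^2$ norm at most $8\mu_8^{1/2}+3\mu_4^{3/2}\le11\mu_8^{1/2}$. Write $\bar x=\hat E(x)=A^{-1}(\hat b-b)$. Adding variances, we get

$$E|\bar x|^2=\frac nN,\qquad E\|\Sigma-I\|^2\le\frac{4n^2\mu_4}N,\qquad E\sum_{i,j}\|T_{ij}\|^2\le\frac{121\,n^4\mu_8}N. \tag{6}$$

**The randomness of $G$.** Fix a sample with $\|\Sigma-I\|\le\theta$. Then $S=A\Sigma A^T$ is nonsingular and $R^TR=\Sigma^{-1}$. Hence, for each fixed $X$, the variable $L(X)$ is normal with mean zero and standard deviation $\|RXR^T\|$, which lies between $\frac12\|X\|$ and $2\|X\|$.

For $i\neq j$, Assumption 3 gives $\|m_i-m_j\|\ge\Delta/4$. So $d_i-d_j=L(m_i-m_j)$ has standard deviation at least $\Delta/8$, and its density is at most $4/\Delta$. From this and (5),

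$$\Pr_G\big(|d_i-d_j|<\gamma\big)\le\frac{8\gamma}\Delta,\qquad E_G\|K-D\Sigma\|^2\le4\sum_{i,j}\|T_{ij}\|^2. \tag{7}$$

**Adding up.** By (6), (7) and Markov's inequality, the probability that $|\bar x|>\varepsilon$ or that some hypothesis of Lemma 1 fails is at most

$$\frac n{N\varepsilon^2}+\frac{4n^2\mu_4}{N\theta^2}+\binom n2\frac{8\gamma}\Delta+\frac{484\,n^4\mu_8}{N\theta^2\gamma^2}. \tag{8}$$

The third term is at most $\delta/2$ and the fourth is at most $0.31\,\delta$. Since $\Delta\le2\mu_4$, we have $\mu_8/\Delta^2\ge\mu_4/4$, so the first two terms add up to less than $0.01\,\delta$. Thus (8) is less than $\delta$, and Lemma 1 gives (3). This proves Theorem 1. □

## 5. Open Problems, Conclusion

We have chosen the shortest estimates rather than the sharpest, and for bounded independent coordinates the sample size in [16] is far smaller than ours. Half of our exponent 8 is the cost of separating all $n$ eigenvalues at once. Is there an equally short analysis that avoids this cost?

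TRIANGLE uses $n^2$ random numbers, as the PAC model permits, while the local search of [5] is deterministic once the sample is drawn. We do not know an equally simple deterministic way to choose $G$.

For independent coordinates, the exchange in Lemma 2 works for every weight function, including bounded ones. It would be interesting to find bounded weights that separate the eigenvalues as easily as polynomials do, since this would weaken the moment assumptions.

## References

[1] A. Anandkumar, D. P. Foster, D. Hsu, S. M. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. In *Advances in Neural Information Processing Systems 25*, 2012. arXiv:1204.6703.

[2] S. Arora, R. Ge, A. Moitra and S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. In *Advances in Neural Information Processing Systems 25*, 2012.

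[3] J.-F. Cardoso. Source separation using higher order moments. In *Proceedings of the IEEE International Conference on Acoustics, Speech, and Signal Processing*, 1989.

[4] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

[5] A. Frieze, M. Jerrum and R. Kannan. Learning linear transformations. In *Proceedings of the 37th IEEE Symposium on Foundations of Computer Science*, pages 359–368, 1996. We refer to the version of April 5, 1996.

[6] I. J. Good. A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society*, 78:333–337, 1975.

[7] N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, 2014. arXiv:1306.5825.

[8] H. He and D. Kressner. A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence. arXiv:2402.16557, 2024.

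[9] D. Hsu and S. M. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *Innovations in Theoretical Computer Science*, 2013. arXiv:1206.5766.

[10] R. Huang, A. György and C. Szepesvári. Deterministic independent component analysis. In *Proceedings of the 32nd International Conference on Machine Learning*, 2015.

[11] E. Lukacs. A characterization of the normal distribution. *Annals of Mathematical Statistics*, 13:91–93, 1942.

[12] P. Q. Nguyen and O. Regev. Learning a parallelepiped: cryptanalysis of GGH and NTRU signatures. *Journal of Cryptology*, 22:139–160, 2009.

[13] K. Nordhausen and D. E. Tyler. A cautionary note on robust covariance plug-in methods. arXiv:1404.0860, 2014.

[14] H. Oja, S. Sirkiä and J. Eriksson. Scatter matrices and independent component analysis. *Austrian Journal of Statistics*, 35:175–189, 2006.

[15] E. Seneta and G. J. Székely. Normal characterization by zero correlations. *Journal of the Australian Mathematical Society*, 81:351–361, 2006.

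[16] S. Vempala and Y. Xiao. Max vs min: tensor decomposition and ICA with nearly linear sample complexity. In *Proceedings of the 28th Conference on Learning Theory*, 2015. arXiv:1412.2954.

[17] A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing*, 80:897–902, 2000.

## Appendix

**Proof of Corollary 1** We may assume $\alpha\le1$. Write $\Pi=AQ+b$ with $Q=[-\sqrt3,\sqrt3]^n$. The uniform distribution on $Q$ satisfies Assumptions 1–3 with $\Delta=6/5$ and $\mu_8=9$. Run TRIANGLE with $\varepsilon=\alpha/(9n^{3/2})$ and output $\hat\Pi=\hat AQ+\hat b$.

In the hidden coordinates, $\hat\Pi$ is $\hat Q=WQ+\bar x$. Suppose that (3) holds. Since $PQ=Q$, both $Q$ and $\hat Q$ lie in $(1+2\varepsilon\sqrt n)Q$. Also $|\det W|\ge(1-\varepsilon)^n$. Hence

$$\frac{\mathrm{vol}(Q\,\triangle\,\hat Q)}{\mathrm{vol}(Q)}\le2(1+2\varepsilon\sqrt n)^n-1-(1-\varepsilon)^n\le8\varepsilon n^{3/2}+\varepsilon n\le\alpha.\qquad\square$$

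**Proof of Theorem 2** Implied constants depend only on $k$. Put $\nu=\mu_{2k}^{1/(2k)}\ge1$. We repeat Section 4 with

$$\Phi=(1,\eta)^{\otimes(k-2)},\qquad m_i=E(\xi_i^2\Phi),\qquad L(X)=\big\langle G,(1\oplus R)^{\otimes(k-2)}X\big\rangle.$$

Equation (2) holds for $i=j$ by definition, and for $i\ne j$ by the exchange of $x_i$ with $x_i'$. Equations (4) and (5) are unchanged. When $\|\Sigma-I\|\le\theta$, the standard deviation of $L(X)$ is $\Theta(\|X\|)$. The entries of $m_i$ are $O(\nu^k)$, so the last bound in (6) becomes $O(n^k\nu^{2k+4}/N)$.

It remains to separate $m_i$ from $m_j$ for $i\neq j$. We may suppose that $x_i$ has a cumulant $\kappa_r$ with $|\kappa_r|\ge\Delta$ and $3\le r\le k$. Since $\xi_j$ is independent of $\eta_i$, the entries of $m_i-m_j$ include

$$a_s=E\big[(\xi_i^2-1)\eta_i^s\big],\qquad 0\le s\le k-2.$$

Let $\varphi$ be the characteristic function of $x_i$, and let $\iota=\sqrt{-1}$. Expanding $(x_i-x_i')^2$ gives the classical identity (compare [11, 15])

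$$\frac{E\big[(\xi_i^2-1)e^{\iota t\eta_i}\big]}{E\big[e^{\iota t\eta_i}\big]}=-(\log\varphi)''(t/2)-1$$

for $t$ near 0. Differentiate $r-2$ times at $t=0$. The right side has modulus $2^{2-r}|\kappa_r|$. The left side is a linear combination of $a_0,\dots,a_{r-2}$ with coefficients $O(\nu^{k-2})$, because the $s$th derivative of $1/E[e^{\iota t\eta_i}]$ at 0 is $O(\nu^s)$. Therefore $\|m_i-m_j\|=\Omega(\Delta\nu^{2-k})$.

Take $\gamma$ to be a small constant times $\delta\Delta\nu^{2-k}/n^2$. The term corresponding to the third in (8) is then at most $\delta/2$, and the one corresponding to the fourth is

$$O\!\left(\frac{n^{k+4}\nu^{4k}}{N\Delta^2\varepsilon^2\delta^2}\right).$$

The first two terms obey the same bound, since $\Delta=O(\nu^k)$ and $\mu_4\le\nu^4$. As $\nu^{4k}=\mu_{2k}^2$, the total is less than $\delta$ when $c_k$ is large enough. □

**Proof of Remark 2** *Signs.* Suppose that (3) holds with $\varepsilon\le1/(2\sqrt n)$. For a fresh sample $y$, put $z=\hat A^{-1}(y-\hat b)=W^{-1}(x-\bar x)$. Then $|z-P^Tx|\le2\varepsilon(|x|+1)$, and the right side has $L^6$ norm at most $4\varepsilon\sqrt n\,\mu_8^{1/8}$. Hence

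$$E(z_j^3)=P_{\pi(j)j}\,E\big(x_{\pi(j)}^3\big)+O\big(\varepsilon\sqrt n\,\mu_8^{3/8}\big),\qquad E(z_j^6)=O(\mu_8).$$

Given $0<\tau\le1$, take $\varepsilon$ to be at most a small constant times $\tau n^{-1/2}\mu_8^{-3/8}$, and average $z_j^3$ over $O(n\mu_8\tau^{-2}\delta^{-1})$ fresh samples. By Chebyshev's inequality, with probability at least $1-\delta$ the average has sign $P_{\pi(j)j}$ for every $j$ with $E(x_{\pi(j)}^3)\ge\tau$.

*Confidence.* This is the usual majority argument. Make $O(\log(2/\delta))$ independent runs, each with accuracy $\varepsilon\le1/10$ and failure probability $1/4$. Call a run good if it satisfies (3). By Hoeffding's inequality, more than half of the runs are good with probability at least $1-\delta$.

Say that run $t$ supports run $s$ if, for some signed permutation matrix $P'$,

$$\|\hat A_s^{-1}\hat A_t-P'\|\le3\varepsilon,\qquad |\hat A_s^{-1}(\hat b_t-\hat b_s)|\le3\varepsilon.$$

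This can be tested by rounding the entries of $\hat A_s^{-1}\hat A_t=W_s^{-1}W_t$. Good runs support one another, since with $P'=P_s^TP_t$ both quantities are at most $2\varepsilon/0.9$.

Output any run $s$ supported by more than half of the runs. Some good run $t$ supports it, so $W_s$ has operator norm at most $1.1/0.7<2$. It follows that $\|W_t-W_sP'\|\le6\varepsilon$ and $|\bar x_t-\bar x_s|\le6\varepsilon$. Thus run $s$ satisfies (3) with $7\varepsilon$ in place of $\varepsilon$. □
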